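\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\Om}{\widetilde\Omega}
\newcommand{\ph}{\widetilde\varphi}

\title{A Short Proof of the Fluid Aumann-Dr\`eze Formula for Peer-Assisted Services with Multiple Content Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Cho and Yi's formula for the payoffs of several content providers and a large population of identical peers. The original derivation is an induction on the number of providers that solves a differential equation at each step. We instead group the terms of Shapley's sum by the number of peers and cancel the factorials. What remains is a Riemann sum for a provider and a Stieltjes sum for a peer. The argument also proves that the payoffs converge, which the original derivation presupposes. For non-increasing costs that converge pointwise after normalization, the provider formula needs no further assumption. If the coalition's optimal cost is continuous at its fraction of peers, the peer formula holds exactly when the optimal costs of all its provider subsets are locally absolutely continuous below that fraction. Lastly, for continuous costs we recover two results of Cho and Yi on the instability of the grand coalition, and we give a counterexample to their claim that peers always gain from additional providers.
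\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a peer-assisted service, users lend storage and bandwidth to content providers and so lower the cost of distribution. The Shapley value \cite{Shapley} is a natural way to divide the savings. When it is applied inside each coalition separately, it is called the Aumann-Dr\`eze (A-D) value \cite{AD}. Its definition has exponentially many terms, so one looks for a fluid limit as the number of peers grows.

Cho and Yi \cite[Theorem 1]{ChoYi} found this limit for any number of providers, and their study of stability and fairness in large systems rests on it. The purpose of this paper is to show that their formula can be read directly from the definition of the value.

\subsection{Related Work}

Misra \emph{et al.} \cite{Misra} introduced the fluid Shapley value for peer-assisted services and obtained the single-provider formula. The proof in \cite[Appendix A]{ChoYi} extends their method by induction on the number of providers. Efficiency and Myerson's fairness axiom give a differential equation for the providers' total payoff, which is solved by a lemma of \cite{Misra}. An integration by parts, the reduction of a double integral and a counting identity then give the peer payoff, and one more integration gives the provider payoffs. The existence and differentiability of the limits are taken for granted. We know of no other proof of this theorem in the literature. Cho and Yi also explain their formula informally: when a fraction $u$ of the peers has arrived in a random order, each provider is present with probability $u$. Lemma~\ref{lem:weights} below makes their remark quantitative.

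Integrals of this kind are classical. They occur for weighted majority games in the work of Shapiro and Shapley \cite{ShapiroShapley} and Milnor and Shapley \cite{MilnorShapley}, and in the diagonal formulas of Owen \cite{Owen} and Aumann and Shapley \cite{AS}. Hart \cite{Hart} constructed values for games with both atoms and a continuum of players, and Fogelman and Quinzii \cite{FQ} proved convergence of finite approximations for a class of such games. The standard device is to give the players independent uniform arrival times and apply a law of large numbers to the small players. For identical peers both steps can be omitted, because the number of peers who have arrived can itself serve as the time variable. With one large player this is the direct count used, for example, by Assif \emph{et al.} \cite[Lemma 3.1]{Assif}. We carry out that count for any number of providers. None of these results is used in our proof.

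\subsection{Main Contributions and Organization}

The paper contains the following results.
\begin{enumerate}
\item We prove the formula of \cite{ChoYi} as Theorem~\ref{th:main}. The whole proof consists of a cancellation of factorials (Lemma~\ref{lem:weights} in Section~\ref{sec:prelim}), a rounding argument (Lemma~\ref{lem:round} in Section~\ref{sec:game}) and a passage to the limit (Appendix~A). The cancellation replaces the induction and the differential equation. The other two steps establish convergence.

\item The same argument shows how much regularity the formula needs. For Lipschitz limit costs it also gives an error bound (Corollary~\ref{cor:rate}).

\item In Section~\ref{sec:grand}, for continuous limit costs, we deduce Theorem 2 of \cite{ChoYi} and the provider half of its Theorem 3. We show by an example that the peer half of the latter is false.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

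\subsection{Shapley Value and Aumann-Dr\`eze Value}

A game consists of a finite player set $N$ and a worth function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The A-D payoff of player $i$ in a coalition $C\subseteq N$ is
\begin{equation}\label{eq:shapley}
\varphi_i=\!\!\sum_{K\subseteq C\setminus\{i\}}\!\!\tfrac{|K|!\,(|C|-|K|-1)!}{|C|!}\bigl(v(K\cup\{i\})-v(K)\bigr).
\end{equation}
The coefficients in \eqref{eq:shapley}, which we call weights, add up to one. The payoffs of the members of $C$ add up to $v(C)$. For $C=N$ we obtain the Shapley value. It lies in the \emph{core} if every $K\subseteq N$ receives at least $v(K)$ in total.

\subsection{Shapley Weights with Many Peers}

Let $C$ consist of $k\ge1$ providers and $m\ge1$ peers. Apart from player $i$ there are $a$ providers and $b$ peers, where $(a,b)=(k-1,m)$ if $i$ is a provider and $(a,b)=(k,m-1)$ if $i$ is a peer. For a subset $S$ of these $a$ providers, write
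\[
w_a^S(u):=u^{|S|}(1-u)^{a-|S|}.
\]

\begin{lem}[Weights]\label{lem:weights}
For $0\le j\le b$, let $W$ be the total weight in \eqref{eq:shapley} of the sets $K$ that consist of $S$ and exactly $j$ peers. If $u\in[0,1]$ and $|mu-j|\le1$, then
\[
mW=w_a^S(u)+O(1/m),
\]
where the implied constant depends only on $k$.
\end{lem}

\begin{proof}
With $s=|S|$,
\begin{align*}
W&=\binom bj\frac{(j+s)!\,(b-j+a-s)!}{(a+b+1)!}\\
&=\frac{\prod_{r=1}^{s}(j+r)\,\prod_{r=1}^{a-s}(b-j+r)}{\prod_{r=1}^{a+1}(b+r)}.
\end{align*}
Dividing every factor by $m$ turns this ratio into $mW$. The factors of the three products become $u+O(1/m)$, $1-u+O(1/m)$ and $1+O(1/m)$, respectively.
\end{proof}

\section{The Coalition Game and Its Fluid Limit}\label{sec:game}

\subsection{Worth Function}

We use the model of \cite{ChoYi}. The players are a fixed finite set $Z$ of providers and a set $H$ of $\eta$ identical peers. Provider $p$ has cost $\eta\,\Om_p^\eta(y)\ge0$ when a fraction $y\in[0,1]$ of the peers assists it. The standing assumption is that of \cite{ChoYi}:
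\begin{itemize}
\item Assumption: each $\Om_p^\eta$ is non-increasing and converges pointwise to a finite limit $\Om_p$ as $\eta\to\infty$.
\end{itemize}
For convenience we extend all costs to $y>1$ by their values at $y=1$.

The least normalized cost of a provider set $S$ with $j$ peers, and its fluid counterpart, are
\begin{align*}
c_\eta^S(j)&:=\min\Bigl\{\sum_{i\in S}\Om_i^\eta(j_i/\eta)\Bigm|\sum_{i\in S}j_i\le j,\ j_i\in\mathbb{Z}_{\ge0}\Bigr\},\\
M^S(y)&:=\inf\Bigl\{\sum_{i\in S}\Om_i(y_i)\Bigm|\sum_{i\in S}y_i\le y,\ y_i\ge0\Bigr\}.
\end{align*}
Both are non-increasing, and both vanish for $S=\emptyset$. The infimum is attained when the limit costs are continuous. The worth of providers $S\subseteq Z$ together with peers $J\subseteq H$ is their saving under the best assignment of peers:
\begin{equation}\label{eq:worth}
v(S\cup J):=\eta\Bigl(\sum_{i\in S}\Om_i^\eta(0)-c_\eta^S(|J|)\Bigr).
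\end{equation}
In \cite{ChoYi} every peer must be assigned to a provider when $S\neq\emptyset$. By monotonicity, this gives the same worth.

\begin{lem}[Rounding]\label{lem:round}
If $j/\eta\to y>0$ and $M^S$ is continuous at $y$, then $c_\eta^S(j)\to M^S(y)$.
\end{lem}

\begin{proof}
Fix $0<\delta<y$. If $y_i\ge0$ and $\sum y_i\le y-\delta$, then $j_i=\lceil\eta y_i\rceil$ is feasible for large $\eta$, so $c_\eta^S(j)\le\sum\Om_i^\eta(y_i)$. Hence
\[
\limsup c_\eta^S(j)\le M^S(y-\delta).
\]
Conversely, take an optimal $(j_i)$ and round each $j_i/\eta$ up to a multiple of $\delta$. This does not raise the cost, and for large $\eta$ the rounded values total at most $y+(|S|+1)\delta$. They lie in a fixed finite set, on which $\Om_i^\eta\to\Om_i$ uniformly. Hence
\[
\liminf c_\eta^S(j)\ge M^S\bigl(y+(|S|+1)\delta\bigr).
\]
Now let $\delta\to0$.
\end{proof}

\subsection{Fluid Aumann-Dr\`eze Value}

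Consider a coalition $C=\bar Z\cup\bar H$ with a fixed set $\bar Z\subseteq Z$ of $k\ge1$ providers and a set $\bar H\subseteq H$ of $m$ peers.\footnote{If $\bar Z$ or $\bar H$ is empty, the members of $C$ are paid zero, in agreement with \eqref{eq:peer} for $k=0$ and with \eqref{eq:provider} for $x=0$.} Denote its A-D payoffs by $\varphi_i^\eta$. The next theorem is proved in Appendix~A.

\begin{theorem}[Fluid A-D Payoffs]\label{th:main}
Under the standing assumption, let $\eta\to\infty$ and $m/\eta\to x\in(0,1]$.

\emph{(i)} For $p\in\bar Z$, the normalized payoff $\varphi_p^\eta/\eta$ converges to
\begin{multline}\label{eq:provider}
\ph_p^{\bar Z}(x)=\Om_p(0)-\sum_{S\subseteq\bar Z\setminus\{p\}}\int_0^1 w_{k-1}^S(u)\\
\times\bigl(M^{S\cup\{p\}}(ux)-M^S(ux)\bigr)\,\ud u.
\end{multline}

\emph{(ii)} Suppose $M^{\bar Z}$ is continuous at $x$. For $n\in\bar H$, the payoff $\varphi_n^\eta$ converges to the following sum of Stieltjes integrals in $u$:
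\begin{equation}\label{eq:stieltjes}
\ph_n^{\bar Z}(x)=-\frac1x\sum_{S\subseteq\bar Z}\int_0^1 w_k^S(u)\,\ud\bigl[M^S(ux)\bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:peer}
\ph_n^{\bar Z}(x)=-\sum_{S\subseteq\bar Z}\int_0^1 w_k^S(u)\,(M^S)'(ux)\,\ud u
\end{equation}
if and only if every $M^S$, $S\subseteq\bar Z$, is locally absolutely continuous on $(0,x)$.
\end{theorem}

Equations \eqref{eq:provider} and \eqref{eq:peer} are the formula of \cite[Theorem 1]{ChoYi}. That theorem lists no regularity hypothesis, but its statement presupposes the derivatives $(M^S)'$. Three remarks show that nothing is lost in part \emph{(ii)}.

First, $M^S$ inherits continuity from the costs. Lowering each $y_i$ by $\delta$, and stopping at zero, turns an assignment feasible for $y+\delta$ into one feasible for $y$. Thus
\[
0\le M^S(y)-M^S(y+\delta)\le\sum_{i\in S}\sup_{t\ge0}\bigl(\Om_i(t)-\Om_i(t+\delta)\bigr).
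\]
So continuous limit costs give continuous $M^S$, and Lipschitz limit costs give Lipschitz $M^S$. In the latter case \eqref{eq:peer} holds even if the minimization creates kinks, as it does in \cite[Example 2]{ChoYi}.

Second, if the derivatives $(M^S)'$ exist throughout $[0,1]$, all conditions in \emph{(ii)} hold automatically. The costs $\Om_p=M^{\{p\}}$ are then continuous, and hence so is $M^{\bar Z}$. Also, a monotone function has an integrable derivative, and an everywhere differentiable function with integrable derivative is the integral of that derivative \cite[Theorem 7.21]{Rudin}.

Third, if the derivatives are only meant almost everywhere, neither condition can be dropped. Take one provider, $m=\eta$ and $\Om_p^\eta=\Om_p$. If $1-\Om_p$ is the Cantor function, a peer's payoff tends to $1/2$ by \eqref{eq:stieltjes}. If $\Om_p=1$ on $[0,1)$ and $\Om_p(1)=0$, all players share the worth $\eta$ equally, so it tends to $1$. In both cases the right side of \eqref{eq:peer} is zero.

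The proof also measures the quality of the fluid approximation; see Appendix~B.

\begin{corollary}[Error Bound]\label{cor:rate}
Suppose that the limit costs are Lipschitz and $m=\eta x+O(1)$ for a fixed $x\in(0,1]$. Put $\varepsilon_\eta:=\max_p\sup_y|\Om_p^\eta(y)-\Om_p(y)|$. Then $\varphi_p^\eta/\eta$ and $\varphi_n^\eta$ differ from \eqref{eq:provider} and \eqref{eq:peer}, respectively, by $O(\varepsilon_\eta+1/\eta)$.
\end{corollary}

\section{Consequences for the Grand Coalition}\label{sec:grand}

Cho and Yi use their formula to argue that providers will not stay together. We recover this conclusion here. Let
\[
V^S(y):=\sum_{i\in S}\Om_i(0)-M^S(y)
\]
be the fluid saving of $S$. Following \cite{ChoYi}, call $p$ \emph{noncontributing} if $V^Z(1)=V^{Z\setminus\{p\}}(1)$. The two statements below correspond to Theorem 2 and the first half of Theorem 3 of \cite{ChoYi}. They are proved in Appendix~C.

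\begin{theorem}[Instability of the Grand Coalition]\label{th:unstable}
Suppose that the limit costs are continuous and that none is constant on $[0,x]$, where $0<x\le1$.

\emph{(i)} If some provider is noncontributing, the Shapley value of $(Z\cup H,v)$ is outside the core for all large $\eta$.

\emph{(ii)} If $\{p\}\subsetneq T\subseteq Z$, then $\ph_p^{T}(x)<\ph_p^{\{p\}}(x)$.
\end{theorem}

The second half of \cite[Theorem 3]{ChoYi} asserts that peers have the opposite preference, $\ph_n^{T}(x)>\ph_n^{\{p\}}(x)$. The argument given there is that the total worth does not fall while the share of $p$ does. However, the added providers must be paid too, and the assertion can fail.

\begin{ex}[Peers May Lose from a Second Provider]
Let $\Om_p(y)=2-y^3$ and $\Om_q(y)=2-y$ on $[0,1]$, and let $x=1$. It is optimal to assign all peers to $q$, so $M^{\{p,q\}}(y)=4-y$ on $[0,1]$. By \eqref{eq:peer},
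\begin{align*}
\ph_n^{\{p\}}(1)&=\int_0^1 3u^3\,\ud u=\frac34,\\
\ph_n^{\{p,q\}}(1)&=\int_0^1\bigl(u^2+u(1-u)(3u^2+1)\bigr)\ud u=\frac{13}{20}<\frac34.
\end{align*}
The fluid worth is $1$ in both coalitions. When $q$ joins, the share of $p$ falls from $1/4$ to $1/20$, but $q$ receives $3/10$.
\end{ex}

\section{Concluding Remarks}

The polynomials in Cho and Yi's formula are already present in the Shapley weights, once the terms are grouped by the number of peers. This is why any number of providers can be handled at once. The rule for assigning peers to providers matters only through the monotonicity, boundedness and convergence of the optimal costs. The same computation is therefore available for models in which providers also pool their own resources, a direction raised in \cite{ChoYi}, whenever these properties can be verified.

\appendix

\subsection{Proof of Theorem \ref{th:main}}

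For $u\in[0,1]$, put
\[
g_\eta^S(u):=c_\eta^S(\lfloor mu\rfloor),\qquad g^S(u):=M^S(ux).
\]
These functions are non-increasing, and their values lie between $0$ and $\sup_\eta\sum_{i}\Om_i^\eta(0)<\infty$. A monotone function has at most countably many discontinuities, so $g_\eta^S\to g^S$ almost everywhere by Lemma~\ref{lem:round}.

\smallskip
\noindent\underline{\bf Providers}: By \eqref{eq:worth}, a provider $p$ who joins $S$ and $j$ peers adds $\eta\bigl(\Om_p^\eta(0)-c_\eta^{S\cup\{p\}}(j)+c_\eta^S(j)\bigr)$. By Lemma~\ref{lem:weights}, the total weight of this term is $\int_{j/m}^{(j+1)/m}w_{k-1}^S\,\ud u+O(1/m^2)$ for $j<m$, and $O(1/m)$ for $j=m$. As all weights add up to one,
\begin{multline}\label{eq:finiteprovider}
\frac{\varphi_p^\eta}{\eta}=\Om_p^\eta(0)-\sum_{S\subseteq\bar Z\setminus\{p\}}\int_0^1w_{k-1}^S\bigl(g_\eta^{S\cup\{p\}}-g_\eta^S\bigr)\ud u\\
+O(1/m).
\end{multline}
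Bounded convergence gives \eqref{eq:provider}.

\smallskip
\noindent\underline{\bf Peers}: A peer who joins $S$ and $j$ other peers adds $\eta\bigl(c_\eta^S(j)-c_\eta^S(j+1)\bigr)$. This is $\eta$ times the drop of $g_\eta^S$ at $u=(j+1)/m$. The drops are nonnegative and have bounded sum, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:finitepeer}
\frac m\eta\,\varphi_n^\eta=-\sum_{S\subseteq\bar Z}\int_0^1w_k^S\,\ud g_\eta^S+O(1/m).
\end{equation}
The term $S=\emptyset$ is zero. For $S\ne\emptyset$, write $w=w_k^S$ and $e=g_\eta^S-g^S$. Since $w(0)=0$, integration by parts yields
\begin{equation}\label{eq:parts}
\int_0^1w\,\ud e=w(1)e(1)-\int_0^1w'e\,\ud u.
\end{equation}
The last integral tends to zero by bounded convergence. Also, $w(1)=0$ unless $S=\bar Z$, and in that case $e(1)\to0$ by Lemma~\ref{lem:round}. So we may replace $g_\eta^S$ by $g^S$ in the limit of \eqref{eq:finitepeer}, which proves \eqref{eq:stieltjes}.

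Finally, the endpoints contribute nothing to \eqref{eq:stieltjes}, because $w(0)=0$ and either $w(1)=0$ or $g^S$ is continuous at $1$. On $(0,1)$, where $w>0$, the measure $-\ud g^S$ is $-x\,(M^S)'(ux)\,\ud u$ plus a nonnegative singular part. Hence \eqref{eq:peer} holds exactly when all singular parts vanish, that is, when every $M^S$ is locally absolutely continuous on $(0,x)$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Every integer assignment of $j$ peers gives a feasible fluid assignment for $j/\eta$. Conversely, a fluid assignment can be rounded down to multiples of $1/\eta$ at a cost of $O(1/\eta)$. Thus $c_\eta^S(j)=M^S(j/\eta)+O(\varepsilon_\eta+1/\eta)$ uniformly in $j$. Since $M^S$ is Lipschitz, $\sup_u|g_\eta^S-g^S|=O(\varepsilon_\eta+1/\eta)$. Insert this bound in \eqref{eq:finiteprovider}--\eqref{eq:parts} and use $m/\eta=x+O(1/\eta)$. \qed

\subsection{Proof of Theorem \ref{th:unstable}}

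For $p\notin S$, put $D^S:=V^{S\cup\{p\}}-V^S$. This function is continuous, and
\begin{equation}\label{eq:bounds}
0\le D^S\le V^{\{p\}}=D^\emptyset.
\end{equation}
The lower bound holds because $p$ may be given no peers. The upper bound holds because neither $p$ nor $S$ can be given more than all of them. The polynomials $w_{|T|-1}^S$, $S\subseteq T\setminus\{p\}$, add up to one, so \eqref{eq:provider} reads
\begin{equation}\label{eq:average}
\ph_p^T(x)=\sum_{S\subseteq T\setminus\{p\}}\int_0^1w_{|T|-1}^S(u)\,D^S(ux)\,\ud u.
\end{equation}

\emph{(i)} Let $p$ be noncontributing. In the expression \eqref{eq:average} for $\ph_p^Z(1)$, all terms are nonnegative and the term $S=\emptyset$ is positive. The total Shapley payoff of the other players, divided by $\eta$, therefore tends to
\[
V^Z(1)-\ph_p^Z(1)<V^{Z\setminus\{p\}}(1).
\]
By Lemma~\ref{lem:round}, the right side is the limit of their own worth divided by $\eta$. So the core condition fails for large $\eta$.

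\emph{(ii)} Choose $q\in T\setminus\{p\}$. By \eqref{eq:bounds}, \eqref{eq:average} and continuity, it suffices to find $y\in[0,x]$ with $D^{\{q\}}(y)<V^{\{p\}}(y)$. Let $y$ be the least point at which both $V^{\{p\}}$ and $V^{\{q\}}$ have reached their values at $x$. Both values are positive. One of the two providers needs the whole fraction $y$ to reach its value, and this leaves the other with no saving. So no division of $y$ achieves both values. Since an optimal division exists,
\[
V^{\{p,q\}}(y)<V^{\{p\}}(y)+V^{\{q\}}(y),
\]
as required. \qed

\end{document}
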